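\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the Non-Existence of (approximate) Pure Equilibria\\
in Weighted Facility Location Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Facility Location games in which each of $n$ weighted agents chooses
one facility, pays for its own connection, and shares the node-dependent
opening cost in proportion to its weight. Hansen and Telelis proved that
$e$-approximate pure Nash equilibria exist, and asked whether exact ones do.
The answer is negative, already for four agents on a metric network. Our main
result is that the failure is robust: there is a non-metric instance that has
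no $\alpha$-approximate pure equilibrium for any $\alpha<1.44$. In the other
direction, we lower the factor $e$ to $2$ on all networks. Among metric
instances that do have pure equilibria, the worst-case Price of Stability lies
between $n-4$ and $n$, even if one agent has weight $1+\epsilon$ and all others
have weight $1$. Finally, we determine exactly the worst-case Price of Anarchy
of $\alpha$-approximate strong equilibria on metric networks. It is the same for
weighted and unweighted agents, and is below $6.48$ for $\alpha=e$.
\end{abstract}

\section{Introduction}

Consider enterprises that serve their customers from facilities installed on a
network. Each enterprise picks one location and pays for carrying its demand
there. Those that pick the same location split its opening cost in proportion
to their demands, or \emph{weights}. Hansen and Telelis~\cite{HT08} studied
this \emph{Facility Location game}. With equal weights it has a potential
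function, and hence a pure Nash equilibrium. For arbitrary weights they proved
that some configuration lets no agent, and indeed no coalition, improve by a
factor of more than $e$.

Their paper closes with three questions on the weighted game. Does it always
have a pure equilibrium? Do their constant bounds on the Price of Stability
(PoS) and the Strong Price of Anarchy (SPoA) for metric networks survive the
introduction of weights? And what lower bounds hold on general networks? To our
knowledge even the first question has remained open, so the factor $e$ for
unilateral deviations might have been improvable all the way to $1$. We show
that it can be improved to $2$, but not below $1.44$. We also answer the second
question, and the third for the PoS.

\paragraph{Summary of Results}
Section~\ref{sec:pure} gives a metric instance without pure equilibria, with
weights $1,1,1,\omega$ for any $\omega>1$. Three agents never suffice. The
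instance yields a lower bound of $n-4$ on the metric PoS, against an upper bound
of $n$.

Section~\ref{sec:apx} contains the main results. Unilateral moves that improve
by a factor of more than $2$ cannot cycle (Theorem~\ref{thm:upper}). On general
networks, $\alpha$-approximate pure equilibria need not exist for $\alpha<1.44$,
even if each agent has at most two usable locations
(Theorem~\ref{thm:lower}). In that range of $\alpha$, again on general networks,
their existence is NP-hard to decide and their PoS is $n-O(1)$.

Section~\ref{sec:spoa} shows that weights do no harm to the metric SPoA. We
determine its exact worst-case value $\rho(\alpha)$ for every $\alpha\ge1$. All
our examples use node-dependent opening costs, as the model of~\cite{HT08}
allows.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
Weighted agents & In~\cite{HT08} & Here\\
\hline
Pure equilibria, metric & open & need not exist\\
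Best guaranteed factor for pure equilibria, general & in $[1,e]$ & in $[1.44,2]$\\
PoS of exact pure equilibria, metric or general & open & in $[n-4,n]$\\
SPoA at factor $\alpha$, metric & open & exactly $\rho(\alpha)$\\
\hline
\end{tabular}
\caption{Summary. As $\alpha\to\infty$, $\rho(\alpha)=\alpha(1+\ln\alpha+o(1))$.}
\end{table}

\section{Related Work}

Anshelevich et al.~\cite{ADK} initiated the study of the PoS of network design
with fair cost sharing. For weighted agents they gave a potential when every
edge is available to at most two agents. They also gave a PoS lower bound that
is linear in $n$, but it uses exponentially growing weights and is only
logarithmic in the total weight $W$. Ours is linear in both. Chen and
Roughgarden~\cite{CR} showed that weighted network design games need not have
pure equilibria. Their example relies on paths with several shareable edges.
For these games the known approximation guarantees are logarithmic in the
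largest weight~\cite{CR,GP}.

The Facility Location game is a weighted singleton congestion game with
player-specific additive constants. Milchtaich~\cite{M} and Gairing and
Klimm~\cite{GK} gave games of this kind without pure equilibria. Their resource
costs are nondecreasing in the load, whereas ours must have the form $\beta/x$.
Turning a non-existence example into an NP-hardness proof is an established
technique~\cite{DS}, developed for approximate equilibria by Christodoulou et
al.~\cite{CGGPW}. Corollary~\ref{cor:np} follows that pattern.

\paragraph{Facility Location Games}
The closest work is~\cite{HT08}. Besides the factor $e$, it contains an
$O(\ln W)$ bound on the SPoA for constant $\alpha\ge e$ (with least weight $1$),
and an instance without \emph{strong} equilibria. That instance is unweighted,
so it has pure equilibria. Our four-agent example borrows its six-cycle layout.
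The proof of Theorem~\ref{thm:upper} starts from their idea of multiplying
weighted cost ratios around a cycle of deviations. The new ingredient is
Lemma~\ref{lem:visits}. Hansen and Telelis later bounded the unweighted metric
SPoA by $O(\alpha\ln\alpha)$~\cite{HT09}.

Rodrigues, Xavier and Sch\"afer~\cite{RXS} proved non-existence, NP-hardness and
equality of the prices of stability and anarchy for a more general game, in
which a player controls several terminals. We keep the original model, with one
terminal per agent.

\section{Definitions and Preliminaries}

The network has a finite node set $V$, symmetric distances $d(u,v)\ge0$ and
opening costs $\beta_v\ge0$. It is \emph{metric} if $d$ obeys the triangle
inequality. Agent $i$ resides on $u_i\in V$, has weight $w_i>0$, and chooses a
node $s_i\in V$. We then say that $i$ \emph{is on} $s_i$. The \emph{load}
$W_s(v)$ is the total weight on $v$ in the profile $s$, and $\beta_v/W_s(v)$ is
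the \emph{share} on $v$. The \emph{unit cost} of $i$ is
\[
\gamma_i(s)=d(u_i,s_i)+\frac{\beta_{s_i}}{W_s(s_i)}.
\]
Its cost is $c_i(s)=w_i\gamma_i(s)$, and the social cost is
$c(s)=\sum_ic_i(s)$. The factor $w_i$ does not affect incentives, so what an
agent \emph{pays} will always mean its unit cost. We write $s^*$ for a profile
of least social cost.

\begin{definition}
Let $\alpha\ge1$. A profile is an $\alpha$-approximate pure equilibrium, or
$\alpha$-equilibrium, if no agent can lower its cost by a factor of more than
$\alpha$ by moving alone. It is an $\alpha$-approximate strong equilibrium if no
nonempty set of agents has a joint move that lowers the cost of each of them by
a factor of more than $\alpha$.
\end{definition}

A pure equilibrium is a $1$-equilibrium. For an instance that has equilibria of
the relevant kind, the PoS is the least ratio $c(s)/c(s^*)$ over pure
equilibria, and the SPoA is the largest such ratio over $\alpha$-approximate
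strong equilibria.

\section{Weighted Metric Facility Location: Pure Equilibria}
\label{sec:pure}

We first show that a counterexample needs four agents.

\begin{proposition}
Every instance with at most three agents has a pure equilibrium.
\end{proposition}

\begin{proof}
Assume $|V|\ge2$, and call a profile \emph{sparse} if no node has three agents
on it. In the spirit of the two-agent potential of~\cite{ADK}, put
\[
\Phi(s)=\sum_i\bigl(w_i^2d(u_i,s_i)+w_i\beta_{s_i}\bigr)
-\sum_{i<j:\,s_i=s_j}\beta_{s_i}\frac{w_iw_j}{w_i+w_j}.
\]
In a sparse profile the terms involving $i$ add up to $w_i^2\gamma_i(s)$. So if
$s$ minimizes $\Phi$ among sparse profiles, the only possible improving move is
that of an agent $k$ joining the other two. If it is improving, make it. Agent
$k$ now plays a best response. The other two had no improving move in $s$. Their
costs have not risen, and none of their alternatives has become cheaper.
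\end{proof}

\begin{theorem}\label{thm:four}
For every $\omega>1$ there is a metric instance with four agents, of weights
$1,1,1$ and $\omega$, that has no pure equilibrium.
\end{theorem}

\begin{proof}
Take the shortest-path metric of the cycle $v_1u_1v_2u_2v_3u_3$, with indices
modulo $3$. Edge $u_iv_i$ has length $R$ and edge $u_iv_{i+1}$ has length
$R+\eta_i$. The $\eta_i$ are fixed below, independently of $R$. Agents $1,2,3$
reside on $u_1,u_2,u_3$ and have weights $1,1,\omega$. Agent $4$ resides on $v_3$
and has weight $1$. Choose $1+\omega<b<b'<2\omega$ and set
\[
\beta_{v_1}=1+\omega,\qquad \beta_{v_2}=b',\qquad
\beta_{v_3}=B:=\frac{b(2+\omega)}{\omega},\qquad
\beta_{u_1}=\beta_{u_2}=\beta_{u_3}=R^2 .
\]
For large $R$, the best response of agent $4$ is always $v_3$, and that of agent
$i\le3$ is always $v_i$ or $v_{i+1}$.

Keep agent $4$ on $v_3$. Let $\sigma_i,\sigma_i'$ be the shares that agent $i$
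faces on $v_i$ without and with agent $i-1$. Let $\tau_i,\tau_i'$ be those it
faces on $v_{i+1}$ without and with agent $i+1$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cc|cc|cc}
i&\sigma_i&\sigma_i'&\tau_i&\tau_i'&\sigma_i-\sigma_i'&\tau_i-\tau_i'\\
\hline
1&1+\omega&1&b'&b'/2&\omega&b'/2\\
2&b'&b'/2&B/2&\frac{B}{2+\omega}&b'/2&b/2\\
3&\frac{B}{1+\omega}&\frac{B}{2+\omega}&\frac{1+\omega}{\omega}&1&
\frac{b}{\omega(1+\omega)}&\frac1\omega
\end{array}
\]
In every row $\sigma_i-\sigma_i'>\tau_i-\tau_i'$, so we can choose $\eta_i$ with
$\sigma_i'-\tau_i'<\eta_i<\sigma_i-\tau_i$. If agent $i-1$ is on $v_i$, agent $i$
strictly prefers $v_i$, because $\sigma_i'<\eta_i+\tau_i'$. Otherwise it strictly
prefers $v_{i+1}$, because $\sigma_i>\eta_i+\tau_i$. Thus, in an equilibrium,
$s_i=v_i$ if and only if $s_{i-1}\ne v_{i-1}$. This cannot hold around a cycle of
length three.
\end{proof}

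For example, with $\omega=4$ one may take opening costs $5,7,9$ on $v_1,v_2,v_3$,
$\eta=(-2.25,\,2.25,\,0.525)$ and $R=100$.

\subsection{A Lower Bound on the Price of Stability}

\begin{theorem}
Let $n\ge5$ and $\omega>1$. Over metric instances that have a pure equilibrium,
with one agent of weight $\omega$ and $n-1$ agents of weight $1$, the supremum of
the PoS is at least $n-4$. On any network and for any weights, every pure
equilibrium costs at most $n\,c(s^*)$.
\end{theorem}

\begin{proof}
In a pure equilibrium $c_i(s)\le w_id(u_i,s_i^*)+\beta_{s_i^*}\le c(s^*)$, which
gives the upper bound.

For the lower bound, take the instance of Theorem~\ref{thm:four} and attach a new
node $x$ to $v_2$ by an edge of large length $\Lambda$. Set $\beta_x=\Lambda+b'$,
and let $n-4$ new agents of weight $1$ reside on $x$. Serving them on $x$ shows
that $c(s^*)\le\Lambda+O(1)$ as $\Lambda\to\infty$.

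To obtain a pure equilibrium, put the new agents and agent $2$ on $v_2$, agent $3$
on $v_1$ and agent $4$ on $v_3$, and let agent $1$ best-respond. The share on
$v_2$ is at most $b'/2=\sigma_2'$, so agent $2$ stays. Agent $3$ stays because
agent $2$ is not on $v_3$, and agent $4$ stays as before. A new agent pays less
than $\Lambda+b'$, and would pay at least that much elsewhere.

Now consider any pure equilibrium. No old agent is on $x$, since $\Lambda$ is
large. If some new agent were on $x$, all of them would be, because joining it
costs at most $(\Lambda+b')/2<\Lambda$. The old agents would then form a pure
equilibrium of the instance of Theorem~\ref{thm:four}, which is impossible. So
no new agent is on $x$, and the social cost is at least $(n-4)\Lambda$.
\end{proof}

\section{Approximate Pure Equilibria}
\label{sec:apx}

We begin with the upper bound. Consider a cyclic sequence of profiles in which
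one agent moves at each step. A \emph{visit} is the stay of an agent on a node
between two consecutive moves of that agent, with time read cyclically. For a
visit $\nu$, let $w_\nu$ be the agent's weight, $E_\nu$ the load of the node just
after the agent arrives, and $X_\nu$ the load just before it leaves. Write
$x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

\begin{lemma}\label{lem:visits}
The visits to any fixed node satisfy
$\sum_\nu w_\nu\ln^+(E_\nu/X_\nu)\le\ln2\cdot\sum_\nu w_\nu$.
\end{lemma}

\begin{proof}
Spread each arrival and departure over an interval of time, so that the load
becomes continuous and piecewise linear. Regard visit $\nu$ as a continuum of
particles $t\in(0,w_\nu)$, where particle $t$ enters at load $E_\nu-t$ and leaves
at load $X_\nu-t$. For $y>0$, let $M(y)$ be the mass of the particles, over all
visits, that enter at a load above $y$ and leave at a load of at most $y$. Since
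$(E-t)/(X-t)\ge E/X$ whenever $E\ge X>t>0$,
\begin{equation}\label{eq:layer}
\sum_\nu w_\nu\ln^+\frac{E_\nu}{X_\nu}
\le\sum_\nu\int_0^{w_\nu}\ln^+\frac{E_\nu-t}{X_\nu-t}\,dt
=\int_0^\infty M(y)\,\frac{dy}{y}.
\end{equation}

Let $P(y)$ be the mass of the particles that enter at a load in $(y,2y]$. We claim
that $M(y)\le P(y)$. If the load always exceeds $y$, then $M(y)=0$. Otherwise the
times at which it exceeds $y$ form finitely many intervals. Fix one of them, and
compare the contributions of the particles that enter during it. If the load
never exceeds $2y$ in the interval, all these particles count towards $P(y)$. If
it does, they contribute at least $y$ to $P(y)$, as the load climbs from $y$ to
$2y$. They contribute at most $y$ to $M(y)$, because those that count are still
present at the end of the interval, when the load is $y$. This proves the claim.

A particle that enters at load $z$ counts towards $P(y)$ exactly when
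$y\in[z/2,z)$. Hence $\int_0^\infty P(y)\,dy/y=\ln2\cdot\sum_\nu w_\nu$, and the
lemma follows from~\eqref{eq:layer}.
\end{proof}

\begin{theorem}\label{thm:upper}
On any network and for any weights, every sequence of unilateral moves, each of
which lowers the mover's cost by a factor of more than $2$, is finite. In
particular, a $2$-equilibrium exists.
\end{theorem}

\begin{proof}
An infinite sequence contains a cycle. Costs are positive during all its visits,
since an agent with cost zero never moves again. Over a visit $\nu$ of agent $i$
to node $v$, the agent's cost is multiplied by
\[
f_\nu=\frac{d(u_i,v)+\beta_v/X_\nu}{d(u_i,v)+\beta_v/E_\nu}
\le\max\{1,E_\nu/X_\nu\}.
\]
The move that ends the visit divides the cost by more than $2$, and every cost
returns to its initial value around the cycle. Therefore
$\sum_\nu w_\nu\ln f_\nu>\ln2\cdot\sum_\nu w_\nu$, where the sums range over all
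visits. This contradicts Lemma~\ref{lem:visits}, summed over the nodes.
\end{proof}

\subsection{A Lower Bound on the Approximation Factor}

\begin{theorem}\label{thm:lower}
There is a weighted instance on a general (non-metric) network that has no
$\alpha$-equilibrium for any $\alpha<1.44$.
\end{theorem}

The plan is as follows. A heavy agent, by opening or abandoning a facility,
dictates the choices of many light agents whose total weight slightly exceeds its
own. Each light agent is the heavy agent of a smaller copy of the same gadget, so
the weight under control grows exponentially with the depth. Weight alone is not
enough, since agents with tiny unit costs cannot be sent to a facility with a
large share. We therefore also make the unit costs grow along a typical branch.
The agents at the leaves can then be used to reverse the choice made at the root.

Throughout, $a=1.44$ and $1\le\alpha<a$. For each agent we specify at most two
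\emph{permitted} nodes and its distances to them. Every agent resides on a
separate node. The opening costs of these residences, and all unspecified
distances between distinct nodes, are so large that any other choice always costs
more than twice as much as a permitted one. So we only consider profiles and
moves that use permitted nodes.

\paragraph{Parameters}
For $0<y\le1.01$ define
\[
z(y)=\begin{cases}1+y,&y\le2/3,\\ 3/2+y,&y>2/3,\end{cases}\qquad
g(y)=\min\Bigl\{1,\ \frac53\Bigl(1-\frac{a^2y}{z(y)}\Bigr)\Bigr\},\qquad
\lambda(y)=\frac{0.99\,g(y)}{ay}.
\]
On this range $y/z(y)<0.41$, so $g$ is bounded away from zero.

\begin{lemma}\label{lem:drift}
For all sufficiently large $N$, $\sum_{j=1}^{N+1}\ln\lambda(j/N)>0$.
\end{lemma}

\begin{proof}
The function $\ln g$ is bounded and piecewise continuous, and
$\frac1N\sum_{j\le N}\ln(N/j)\to1$ by Stirling's formula. So the sum, divided by
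$N$, tends to
\[
\ln(0.99/a)+1+\int_0^1\ln g(y)\,dy .
\]
Using $a^2=2.0736$ we find that $g=1$ on $(0,2/9]$, that $g(2/3)=g(1)>0.28$, and
that the right limit of $g$ at $2/3$ exceeds $0.6$. For $c\in\{1,3/2\}$ the
function $\ln(c-(a^2-1)y)-\ln(c+y)$ is concave where $y\ge0$ and it is defined,
because $a^2-1>1$. Hence $\ln g$ is concave on $[2/9,2/3]$ and on $(2/3,1]$, and
lies above its chords there. This gives
\[
\int_0^1\ln g(y)\,dy\ \ge\ \tfrac29\ln0.28+\tfrac16(\ln0.6+\ln0.28)\ >\ -0.581 .
\]
Since $\ln(0.99/a)>-0.375$, the limit exceeds $0.04$.
\end{proof}

Fix such an $N\ge216$, divisible by $3$, and let $T=5/2+1/N$. For
$j=1,\dots,N+1$ put
\[
y_j=j/N,\qquad z_j=z(y_j),\qquad \lambda_j=\lambda(y_j),\qquad
\delta_j=\frac1{ay_j}-\lambda_j>0 .
\]
Since $0.99(1-1/T)\le3/5$, we have
\begin{equation}\label{eq:param}
\delta_j+\lambda_j=\frac1{ay_j},\qquad
\delta_j+\frac{\lambda_j}{T}\ \ge\ \frac{1-\frac35g(y_j)}{ay_j}\ \ge\ \frac a{z_j}.
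\end{equation}

\paragraph{Cells}
A \emph{cell} of weight $w$ and price $p$ has two nodes $v_0,v_1$, each of opening
cost $wp$. Exactly the following agents are permitted on them.
\begin{itemize}
\item Two \emph{drivers} $D_0,D_1$ of weight $w$. Driver $D_b$ is permitted on
$v_b$ and on one node outside the cell.
\item A \emph{shuttle} of weight $w/2$, permitted on $v_0$ and $v_1$, both at
distance $0$.
\item \emph{Followers} $F_{b,j}$ of weight $w/N$, for $b\in\{0,1\}$ and
$1\le j\le N+1$. Follower $F_{b,j}$ is permitted on $v_b$, at distance $0$, and on
one node outside the cell, its \emph{exit}.
\end{itemize}
The load of $v_b$ never exceeds $Tw$. We will choose the exits so that, whatever
the other agents do,
\begin{equation}\label{eq:exit}
\text{$F_{b,j}$ pays at least $\frac{ap}{z_j}$ and at most $\frac{p}{ay_j}$ on its exit.}
\end{equation}
The cell is \emph{set to $b$} if $D_b$ is on $v_b$ and $D_{1-b}$ is not on
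$v_{1-b}$.

\begin{lemma}\label{lem:cell}
Suppose that a cell satisfying~\eqref{eq:exit} is set to $b$ in an
$\alpha$-equilibrium. Then the shuttle and all followers $F_{b,j}$ are on $v_b$,
and all followers $F_{1-b,j}$ are on their exits.
\end{lemma}

\begin{proof}
In each of four steps, an agent placed otherwise could improve by a factor of at
least $a>\alpha$.

First, $F_{b,j}$ is on $v_b$ for $j\le2N/3$, by induction on $j$. Together with
$D_b$ and the earlier followers it produces a load of at least $(1+y_j)w=z_jw$.
So it pays at most $p/z_j$ on $v_b$, against at least $ap/z_j$ on its exit.

Second, the shuttle is on $v_b$. There it would have a load of at least
$(1+\frac23+\frac12)w=\frac{13}6w$. On $v_{1-b}$ the load is at most
$(\frac32+\frac1N)w$, and $a(\frac32+\frac1N)\le\frac{13}6$ because $N\ge216$.

Third, the induction continues for $j>2N/3$. With the shuttle present, the load
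that $F_{b,j}$ obtains on $v_b$ is at least $(\frac32+y_j)w=z_jw$.

Finally, only followers can now be on $v_{1-b}$. If there are any, let $j$ be their
largest index. The load is at most $y_jw$, so $F_{1-b,j}$ pays at least $p/y_j$,
against at most $p/(ay_j)$ on its exit.
\end{proof}

\paragraph{The tree}
We arrange cells in a tree with $h$ levels, where $h$ is fixed later. The root has
$w=p=1$. Its drivers are at distance $0$ from their nodes in the cell, so they pay
between $1/3$ and $1$ there.

A cell $(w,p)$ that is not on the last level has $N+1$ children. Child $j$ has
weight $w/N$ and price $p\lambda_j$. Its driver with index $b$ is the parent's
follower $F_{1-b,j}$. The exit of this follower is the child's node with index $b$,
at distance $p\delta_j$. When the follower is on that node, the share lies between
$p\lambda_j/T$ and $p\lambda_j$. So~\eqref{eq:exit} follows from~\eqref{eq:param}.

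For a follower $F_{b,j}$ of a cell $(w,p)$ on the last level, call
$\pi=p\lambda_j$ its \emph{tolerance}. We place its exit at distance
$p\delta_j+\pi/2$. Since $1/T<1/2$, condition~\eqref{eq:exit} holds provided that
the share on this exit never exceeds $\pi/2$.

Given this proviso, Lemma~\ref{lem:cell} shows that the children of a cell set to
$b$ are set to $b$. Thus \emph{in an $\alpha$-equilibrium, if the root is set to
$b$ then so is every cell}.

\paragraph{Relays}
To connect the leaves to the root we use a simpler gadget. Consider some agents of
total weight $L$, each of which has so far one permitted node, where it always pays
between $\ell>0$ and $U$. A \emph{relay} for these \emph{listeners} is a new node
$r$, permitted to them at distance $0$, with opening cost and \emph{threshold}
\[
\beta_r=2U(1+L),\qquad \theta_r=2\beta_r/\ell .
\]
A new agent of weight $1$ has $r$ as its only permitted node, at distance $0$, so
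the share on $r$ never exceeds $\beta_r$. All further agents permitted on $r$ are
called \emph{senders}. Unless stated otherwise, a sender is at distance $1$ from
$r$. It then pays between $1$ and $1+\beta_r$ there, so it can be a listener of
another relay.

\begin{lemma}\label{lem:relay}
If no sender is on $r$, every listener prefers its other node by a factor of at
least $2$. If senders of total weight at least $\theta_r$ are on $r$, every
listener prefers $r$ by a factor of at least $2$.
\end{lemma}

\begin{proof}
On $r$ a listener pays at least $\beta_r/(1+L)=2U$ in the first case, and at most
$\beta_r/\theta_r=\ell/2$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D_0,D_1$ be the drivers of the root. We add three relays, in this order.
\begin{itemize}
\item Relay $r_1$ has listener $D_1$. Its sender is a new agent $I$ of weight
$\theta_{r_1}$.
\item Relay $r_2$ has listeners $D_0$ and $I$. Its sender is a new agent $J$ of
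weight $\theta_{r_2}$.
\item Relay $r_3$ has listener $J$. Its senders are the last-level followers
$F_{0,j}$ of tolerance at least $2\beta_{r_3}$. It is their exit, at the distance
specified above.
\end{itemize}
Every other last-level follower gets a private exit of opening cost $0$.
Condition~\eqref{eq:exit} now holds in all cells. The numbers $\beta_{r_3}$ and
$\theta_{r_3}$ do not depend on $h$.

The last-level followers with first index $0$ correspond to the sequences
$(j_1,\dots,j_h)\in\{1,\dots,N+1\}^h$. Each has weight $N^{-h}$ and tolerance
$\lambda_{j_1}\cdots\lambda_{j_h}$. For a uniformly random sequence, the logarithm
of the tolerance is a sum of $h$ independent, identically distributed, bounded
variables. Their mean is positive by Lemma~\ref{lem:drift}. By the law of large
numbers, at least half of these followers are senders of $r_3$ when $h$ is large.
The senders then weigh at least $\frac12(1+1/N)^h$ in total. Fix $h$ so large that
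this is also at least $\theta_{r_3}$.

Suppose that an $\alpha$-equilibrium exists, and apply Lemmas~\ref{lem:cell}
and~\ref{lem:relay}.

If $J$ is on $r_2$, then so are $D_0$ and $I$. Relay $r_1$ has no sender on it, so
$D_1$ is on its root node. The root, and hence every cell, is set to $1$. All
followers $F_{0,j}$ are on their exits, so all senders of $r_3$ are on $r_3$. This
forces $J$ onto $r_3$, a contradiction.

If $J$ is on $r_3$, then $D_0$ is on its root node and $I$ is on $r_1$, which puts
$D_1$ on $r_1$. The root, and hence every cell, is set to $0$. No follower
$F_{0,j}$ is on its exit, so no sender is on $r_3$. This forces $J$ onto $r_2$,
again a contradiction.
\end{proof}

\subsection{Consequences for Social Cost and Complexity}

Let $\Gamma$ be the instance just constructed. It is very large, but it is a single
fixed instance with rational data. Let $n_0$ be its number of agents. We can switch
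its instability on and off by giving $r_3$ extra senders.

\begin{lemma}\label{lem:switch}
Extend $\Gamma$ by new nodes and new agents, so that no node of $\Gamma$ other than
$r_3$ is permitted to a new agent. Then, for $\alpha<1.44$, every
$\alpha$-equilibrium has a new agent on $r_3$. Moreover, if new agents of total
weight at least $\theta_{r_3}$ are on $r_3$, the agents of $\Gamma$ can be placed so
that each of them plays a best response.
\end{lemma}

\begin{proof}
The first claim is Theorem~\ref{thm:lower}. For the second, put $J$ on $r_3$, put
$I$ and $D_1$ on $r_1$, and set every cell to $0$, arranged as in
Lemma~\ref{lem:cell}. The listeners play best responses by Lemma~\ref{lem:relay}.
In a cell $(w,p)$, node $v_0$ has load $Tw$ and $v_1$ is empty. The shuttle pays
$p/T<2p$. Follower $F_{0,j}$ pays $p/T\le p/z_j$, less than on its exit. Follower
$F_{1,j}$ would pay $Np\ge p/y_j$ on $v_1$, more than on its exit.
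\end{proof}

\begin{corollary}
For every sufficiently large $n$ and every $\epsilon>0$ there is an $n$-agent
instance on a general network that has a pure equilibrium, and in which every
$\alpha$-equilibrium with $\alpha<1.44$ costs at least $(n-n_0-\epsilon)c(s^*)$. Its
weights lie between two positive absolute constants.
\end{corollary}

\begin{proof}
Add $n-n_0\ge\theta_{r_3}$ agents of weight $1$. They are permitted on $r_3$, at a
large distance $\Lambda$, and on a new node $x$ with $\beta_x=\Lambda+\beta_{r_3}$,
at distance $0$. By Lemma~\ref{lem:switch}, there is a pure equilibrium with all of
them on $r_3$. In any $\alpha$-equilibrium one of them is on $r_3$ and pays at least
$\Lambda$. So none is on $x$, or that agent could pay at most $\beta_x/2$. The
social cost is thus at least $(n-n_0)\Lambda$, while $c(s^*)\le\Lambda+O(1)$.
\end{proof}

By~\cite{HT08}, the same instances have $e$-equilibria of cost $O(\ln n)\,c(s^*)$.

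\begin{corollary}\label{cor:np}
On general networks it is NP-hard to distinguish weighted instances that have a pure
equilibrium from those that have no $\alpha$-equilibrium for any $\alpha<1.44$.
\end{corollary}

\begin{proof}
Given a CNF formula, extend $\Gamma$ by the following agents. The weight of each is
the threshold of the relay of which it is a sender.
\begin{itemize}
\item An agent $Z$, which is a sender of $r_3$ and the listener of a relay $r_4$.
\item For each clause $C$, a sender of $r_4$ that is the listener of a relay $r_C$.
\item For each occurrence of a literal $l$ in a clause $C$, a sender of $r_C$ that
is a listener of a relay $r_{\neg l}$. There is one such relay for each literal.
\end{itemize}
For each variable $x$, add also an agent that is a sender of both $r_x$ and
$r_{\neg x}$, with weight equal to the larger threshold. Choose its two distances so
that it pays the same on either relay when all listeners of that relay are present.
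Read its choice as the true literal. The construction takes polynomial time.

By Lemma~\ref{lem:relay}, in an $\alpha$-equilibrium the agent of an occurrence is on
$r_C$ exactly when its literal is true. The agent of a clause is on $r_4$ exactly when
the clause is false. So $Z$ is on $r_3$ exactly when the formula is satisfied. By
Lemma~\ref{lem:switch}, an unsatisfiable formula leaves no $\alpha$-equilibrium.

Conversely, given a satisfying assignment, place the new agents as just described and
the old ones by Lemma~\ref{lem:switch}. All listeners play best responses. So does each
variable agent, since no listener is on its other relay. This is a pure equilibrium.
\end{proof}

\section{The Strong Price of Anarchy}
\label{sec:spoa}

For $\alpha\ge1$, let $\kappa>0$ be the solution of
\begin{equation}\label{eq:kappa}
(1+\kappa)\ln(1+1/\kappa)+\ln\alpha=1+\mu,
\qquad\text{where }\mu=\kappa(1+\alpha)/\alpha,
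\end{equation}
and put $\rho(\alpha)=\alpha(1+\mu)$. The solution exists and is unique, because the left
side decreases in $\kappa$ from $\infty$ to $1+\ln\alpha$. As $\alpha\to\infty$ we have
$\kappa\to\infty$, and hence $\rho(\alpha)=\alpha(1+\ln\alpha+o(1))$. Numerically,
$\rho(1)\approx1.772$ and $\rho(e)\approx6.478$.

\begin{theorem}
On a metric network with arbitrary weights, every $\alpha$-approximate strong equilibrium
costs at most $\rho(\alpha)\,c(s^*)$. For every $\alpha\ge1$ this factor is best possible,
already for unweighted agents on trees.
\end{theorem}

The upper bound uses the same two kinds of deviation as the unweighted analysis
of~\cite{HT08}. The lower bound adapts their PoS example, whose numerically estimated
ratio agrees with $\rho(1)$.

\begin{proof}
Let $s$ be such an equilibrium. Fix a node $v$ used in $s^*$, and let $S$ be the set of
agents on it in $s^*$. For $i\in S$ put $x_i=d(u_i,v)$ and $t_i=\gamma_i(s)/\alpha-x_i$.
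It suffices to prove
\begin{equation}\label{eq:goal}
\sum_{i\in S}w_i(t_i-\mu x_i)\le(1+\mu)\beta_v ,
\end{equation}
since this says that $\sum_{i\in S}c_i(s)\le\rho(\alpha)(\beta_v+\sum_{i\in S}w_ix_i)$,
which we can sum over $v$. We may assume that $G=\max_{i\in S}t_i$ is positive.

For $q>0$, let $W_q$ be the total weight of the agents of $S$ with $t_i>q$. Then
$W_q\le\beta_v/q$. Otherwise, let those of them that are not on $v$ move there. Every
agent with $t_i>q$ then pays less than $x_i+q<\gamma_i(s)/\alpha$. In particular somebody
has moved, and the movers contradict the stability of $s$.

Agent $i$ may also join agent $j$. By the triangle inequality,
$\gamma_i(s)\le\alpha(x_i+x_j+\gamma_j(s))$ for all $i,j\in S$, including when $s_i=s_j$.
Taking $t_i=G$ gives $x_j\ge(G-\alpha t_j)^+/(1+\alpha)$. Therefore
\[
t_j-\mu x_j\le\varphi(t_j),\qquad\text{where }\varphi(q)=q-\kappa(G/\alpha-q)^+ .
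\]
The function $\varphi$ is increasing and vanishes at $q_0=\kappa G/(\alpha(1+\kappa))$.
Its slope is $1+\kappa$ below $G/\alpha$ and $1$ above. By~\eqref{eq:kappa},
$\int_{q_0}^G\varphi'(q)\,dq/q=1+\mu$. Now~\eqref{eq:goal} follows from
\[
\sum_{j\in S}w_j\varphi(t_j)^+=\int_{q_0}^G\varphi'(q)\,W_q\,dq\le(1+\mu)\beta_v .
\]

\medskip\noindent\textbf{Unweighted Lower Bound.}
Take $G=1$ in the definitions of $\varphi$ and $q_0$, and let $v$ have opening cost $m$, a
large integer. For $i=1,\dots,\lfloor m/q_0\rfloor$ put $t_i=\min\{1,m/i\}$ and
$x_i=(1-\alpha t_i)^+/(1+\alpha)$. Agent $i$ has weight $1$. If $x_i=0$, it resides on
$u_i=v$. Otherwise it resides on a node $u_i$ of prohibitive opening cost, joined to $v$ by
an edge of length $x_i$. Attach to $u_i$ a leaf $f_i$ of opening cost $0$, by an edge of
length $\alpha(x_i+t_i)$.

The profile $s_i=f_i$ is an $\alpha$-approximate strong equilibrium. Indeed, any other leaf
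$f_j$ is at distance $x_i+(1+\alpha)x_j+\alpha t_j\ge x_i+1\ge x_i+t_i$ from $u_i$. And if
$k$ agents move to $v$, the one with the largest index $i\ge k$ pays $x_i+m/k\ge x_i+t_i$.

Here $t_i\ge q_0$ and $t_i-\mu x_i=\varphi(t_i)$ for all $i$, and $W_q\ge m/q-1$ for
$q_0<q<1$. So $\sum_i(t_i-\mu x_i)\ge(1+\mu)m-1$, that is,
$c(s)\ge\rho(\alpha)(m+\sum_ix_i)-\alpha$. Since $c(s^*)\le m+\sum_ix_i$, the ratio is at
least $\rho(\alpha)-\alpha/m$.
\end{proof}

Every weighted instance has an $e$-approximate strong equilibrium~\cite[Theorem~2]{HT08}.
This gives the following.

\begin{corollary}
Every weighted metric instance has an $e$-approximate strong equilibrium, and each such
equilibrium costs at most $6.48\,c(s^*)$.
\end{corollary}

\section{Open Problems}

We have not determined the least factor for which approximate pure equilibria always exist.
It lies in $[1.44,2]$, and we did not fully optimize the cell. On metric networks
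Theorem~\ref{thm:four} shows only that this factor exceeds $1$, since the tree of cells
violates the triangle inequality. We do not know whether general networks always have
$2$-equilibria of cost $O(\ln W)\,c(s^*)$, or whether a $2$-equilibrium can be found in
polynomial time.

\begin{thebibliography}{99}

\bibitem{ADK}
E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler and T.~Roughgarden.
The price of stability for network design with fair cost allocation.
\emph{SIAM Journal on Computing} 38(4), 2008.

\bibitem{CR}
H.-L.~Chen and T.~Roughgarden.
Network design with weighted players.
\emph{Theory of Computing Systems} 45(2), 2009.

\bibitem{CGGPW}
G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, D.~Po\c{c}as and C.~Waldmann.
Existence and complexity of approximate equilibria in weighted congestion games.
\emph{Mathematics of Operations Research} 48(1), 2023.

\bibitem{DS}
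J.~Dunkel and A.~S.~Schulz.
On the complexity of pure-strategy Nash equilibria in congestion and local-effect games.
\emph{Mathematics of Operations Research} 33(4), 2008.

\bibitem{GK}
M.~Gairing and M.~Klimm.
Congestion games with player-specific costs revisited.
In \emph{Proc.\ SAGT}, 2013.

\bibitem{GP}
Y.~Giannakopoulos and D.~Po\c{c}as.
A unifying approximate potential for weighted congestion games.
In \emph{Proc.\ SAGT}, 2020. arXiv:2005.10101.

\bibitem{HT08}
T.~D.~Hansen and O.~A.~Telelis.
On pure and (approximate) strong equilibria of facility location games.
arXiv:0809.4792. Short version in \emph{Proc.\ WINE}, 2008.

\bibitem{HT09}
T.~D.~Hansen and O.~A.~Telelis.
Improved bounds for facility location games with fair cost allocation.
In \emph{Proc.\ COCOA}, 2009.

\bibitem{M}
I.~Milchtaich.
Weighted congestion games with separable preferences.
\emph{Games and Economic Behavior} 67(2), 2009.

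\bibitem{RXS}
F.~Carvalho Rodrigues, E.~C.~Xavier and G.~Sch\"afer.
On fair cost facility location games with non-singleton players.
\emph{Electronic Notes in Theoretical Computer Science}, pages 21--38, 2019.
doi:10.1016/j.entcs.2019.04.003.

\end{thebibliography}
\end{document}
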